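# A Dichotomy for Range-Summing Low-Degree Polynomials over Affine Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary hash function is range-summable over affine spaces if its values on any affine subspace of $\mathbb F_2^n$ can be added up in time polynomial in $n$. Random quadratic polynomials have this property and are 7-universal. No 8-universal family with the property is known.

We prove a structure theorem that explains this limit for polynomial constructions. For every fixed $r$, a polynomial of degree $r$ over $\mathbb F_2$ either is a function of $m^{O_r(1)}$ quadratics, or restricts on some affine subspace to a sum of $m$ disjoint cubic monomials. In the first case its range-sums reduce to $2^{m^{O_r(1)}}$ Gauss sums. In the second they are as hard, under nonuniform reductions, as counting the satisfying assignments of circuits of size $\Omega(m)$.

It follows that, unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, no 8-universal family of polynomials of bounded degree, or with polynomially many monomials, is range-summable over affine spaces. This holds even if the algorithm may preprocess the seed, may fail on most seeds, and only approximates the sum.

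## 1 Introduction

Many data stream algorithms maintain a sum of hashed values. When one stream item stands for a large set of keys, the algorithm must add the hash values of that set without listing them. Feigenbaum *et al.* [6] introduced range-summable hash functions for this purpose, and Bar-Yossef, Kumar and Sivakumar [2] used them in reductions between streaming problems. A basic question is how much independence such functions can have.

The second-order Reed-Muller code gives a 7-universal family [7]. Its sum over an affine subspace is a Gauss sum, which can be computed by linear algebra. Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss [4] formulated range-summability over affine spaces and sought $k$-universal families for every $k$. They proposed to take a polynomial of degree $r$ and change variables until its monomials fall into disjoint blocks.

For fixed $r\ge3$ this is not possible in general. Only $2^{O(n^2)}$ of the $2^{\Theta(n^r)}$ polynomials can be put in that form, and counting the zeros of a cubic is #P-hard [5]. Later accounts of the code-based constructions stop at $k=7$ [18, 21].

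Worst-case hardness does not settle the question. An 8-universal family needs only $O(n)$ seed bits, so it might avoid every hard polynomial. For example, dual BCH codes give $k$-universal families for every fixed $k$, and their sums over the *whole* domain can be computed in polynomial time by counting points on curves [14]. A well-chosen subcode, or a nonlinear family of higher degree, might do as well on every affine subspace. To decide this, one has to understand individual polynomials.

Let $\rho(h)$ be the least number of quadratic polynomials whose values determine $h$, and let
$$G_m=\sum_{i=1}^m y_{i1}y_{i2}y_{i3}.$$
We prove three results.

1. **A structure theorem.** For each $r$ there is a $C$ such that, for all $m\ge2$, every polynomial $h$ of degree at most $r$ with $\rho(h)>m^C$ restricts to $G_m$ on some affine subspace (Theorem 4.1). This is unconditional, and the bound does not depend on the number of variables.

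2. **A complexity dichotomy.** For fixed $r$, the affine range-sums of $h$ have circuits of size $2^{\rho(h)}n^{O(1)}$. Conversely, any circuit for them can be used to count satisfying assignments on instances of size $\rho(h)^{\Omega(1)}$ (Theorem 5.1).

3. **The limit of seven.** Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, no 8-universal family of polynomials with $n^{O(1)}$ monomials is range-summable over affine spaces (Theorem 5.2). The family need not be linear, and almost all of its members are hard.

Thus the disjoint-block form sought in [4] does occur, but on a subspace, and there it is the cause of hardness. Our lower bounds concern affine ranges and polynomial families. They do not rule out arbitrary hash families, or families that are summable only over subcubes.

Section 2 gives definitions and discusses earlier work. Section 3 shows how to prescribe the values of multilinear forms, and Section 4 uses this to prove the structure theorem. Section 5 derives the consequences for hashing, and Section 6 lists open problems. The Appendix shows that $C$ must grow with $r$.

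## 2 Definitions and Preliminaries

All vector spaces are finite-dimensional over $\mathbb F_2$. Polynomials are identified with functions and written with squarefree monomials. A *quadratic* is a polynomial of degree at most 2.

**Universal Hashing.** A distribution on functions $h:\mathbb F_2^n\to\mathbb F_2$ is *$k$-universal* if the values at any $k$ distinct points are independent uniform bits [23]. It has *8-wise bias at most $\eta$* if
$$\big|\mathbb E(-1)^{h(x_1)+\dots+h(x_8)}\big|\le\eta$$
for all distinct $x_1,\dots,x_8$. An 8-universal family has 8-wise bias zero.

**Range-Sums.** For an affine subspace $X$, given by linear equations, let
$$S_h(X)=\sum_{x\in X}(-1)^{h(x)}.$$
Following [4], a family is *range-summable over affine spaces* if $S_h(X)$ can be computed from $X$ and the seed of $h$ in time polynomial in $n$. It is *bitwise range-summable* if this can be done when $X$ is a subcube. For quadratic $h$, Dickson's normal form gives $S_h(X)$ in polynomial time [16, Ch. 15].

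**Minors and Quadratic Rank.** A *minor* of $h$ is a function $h\circ\alpha$ with $\alpha$ an affine map. A minor of a minor is a minor. The *quadratic rank* $\rho(h)$ is the least $t$ such that $h=F(Q_1,\dots,Q_t)$ for quadratics $Q_i$ and an arbitrary function $F$. This is the degree-2 rank of Green and Tao [8]. Clearly
$$\rho(h\circ\alpha)\le\rho(h),\qquad \rho(f+g)\le\rho(f)+\rho(g).$$

Given variables $y_{ij}$ with $i\in[M]$ and $j\in[a]$, we call those with a common $i$ a *block*, and those with a common $j$ a *group*. Let $c(y)$ be the integer number of blocks whose variables all equal 1, and put
$$e_q(y)=\binom{c(y)}q \bmod 2.$$
As a polynomial, $e_q$ is the sum, over all sets of $q$ blocks, of the product of their variables. We also write $G^a_M$ for $e_1$, so that $G_m=G_m^3$.

No nonzero translation preserves $G_m$. Hence $h\circ\alpha=G_m$ forces $\alpha$ to be injective, and such a minor is the restriction of $h$ to an affine subspace.

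**Forms.** A *form of order $a$* is an $a$-linear map $A:V^a\to\mathbb F_2$. Its *bias* is $\mathbb E(-1)^A$. A bilinear form of rank $k$ has bias $2^{-k}$.

Let $D_vh(x)=h(x+v)+h(x)$. If $\deg h\le r$, then $D_{v_1}\cdots D_{v_r}h$ is a constant $T(v_1,\dots,v_r)$. We call $T$ the *top form* of $h$ of order $r$. It is multilinear and symmetric, and it vanishes when two arguments are equal.

In the minor $h(x_0+\sum_i y_iw_i)$, the coefficient of $y_{i_1}\cdots y_{i_r}$ is $T(w_{i_1},\dots,w_{i_r})$. In particular, if $T$ vanishes on a subspace, then $h$ has degree less than $r$ on each of its cosets.

**Earlier Work.** Cai, Chen, Lipton and Lu [3] extend the quadratic algorithm to every modulus and prove worst-case hardness for several classes of cubic sums. For intervals, constructions that are not polynomial give higher independence [17].

The closest structural result is the theorem of Kazhdan and Ziegler [12] that a polynomial whose top form has very small bias is universal under affine substitutions. Our Lemma 3.2 is a version of it. The work in this paper lies in the remaining case, where the top form is biased.

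The regularity theorems for that case [8, 11, 22] do not give polynomial bounds, and the hardness results need them. Lampert and Ziegler [13] and Moshkovitz and Woodruff [20] obtain polynomial bounds for related decompositions of polynomials when the characteristic exceeds the degree. We borrow from [20] the idea of looking for one free direction instead of regularizing everything.

Characteristic two adds a further difficulty. A product of two quadratics and the elementary symmetric polynomial of degree four both have top forms built from bilinear forms. The first has quadratic rank at most 2, while the second has negligible correlation with all quadratics [8, 15]. The polynomials $e_q$ appear in Section 4 for this reason.

**Tools.** We use the minimum distance of the Reed-Muller code: a nonzero polynomial of degree at most $\Delta$ is nonzero on at least a $2^{-\Delta}$ fraction of points [16]. We also use two known lemmas. The first is the repeated Cauchy-Schwarz inequality of [1].

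**LEMMA 2.1.** *Let $f,g:V_1\times\dots\times V_a\to\mathbb F_2$, where $g$ is a sum of functions that each ignore one argument. Then*
$$\big|\mathbb E(-1)^{f+g}\big|^{2^a}\le \mathbb E(-1)^{\sum_{\omega\in\{0,1\}^a}f(w_1^{\omega_1},\dots,w_a^{\omega_a})},$$
*where the $w_i^0,w_i^1\in V_i$ are independent and uniform. If $f$ is multilinear, the right side is its bias.*

**LEMMA 2.2** (Janzer [9], Milićević [19])**.** *For every $r$ there is an integer $\kappa$ with the following property. If $2\le a\le r$ and $R\ge2$, then every form of order $a$ with bias at least $2^{-R}$ is a sum of at most $R^\kappa$ products $B(w_I)B'(w_{[a]\setminus I})$. Here $B$ and $B'$ are forms, and $\emptyset\ne I\subsetneq[a]$ may vary from product to product.*

We will need two lower bounds on quadratic rank.

**LEMMA 2.3.**

*(a) Every $h$ satisfies $\mathbb E_{x,u,v,w}(-1)^{D_uD_vD_wh(x)}\ge2^{-4\rho(h)}$.*

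*(b) If $a\ge3$ and $h$ is $G_M^a$ plus monomials that each miss some group, then $\rho(h)\ge M/4^a$.*

*Proof.* Write $h=F(Q_1,\dots,Q_t)$ with $t=\rho(h)$. The Fourier expansion of $(-1)^F$ gives
$$(-1)^h=\sum_{\lambda\in\mathbb F_2^t}c_\lambda(-1)^{\lambda_1Q_1+\dots+\lambda_tQ_t},\qquad\sum_\lambda|c_\lambda|\le2^{t/2}.\tag{2.1}$$
Multiplying by $(-1)^h$ and averaging, we find a quadratic $Q$ with $|\mathbb E(-1)^{h+Q}|\ge2^{-t/2}$.

For (a), apply Lemma 2.1 to $h(w_1+w_2+w_3)$ and $Q(w_1+w_2+w_3)$.

For (b), apply it with the groups as arguments. Every monomial of $Q$ misses a group, and $G_M^a$ has bias $(1-2^{1-a})^M\le2^{-2M/2^a}$. Hence $2^{-t/2}\le2^{-2M/4^a}$. ∎

## 3 Prescribing the Values of Forms

Fix $r\ge3$ and put $R(K)=2^r(rK+2)$. For a tuple $w$ and an index set $I$, let $w_I$ be the corresponding subtuple, in increasing order of index. The next lemma says that the values of forms of small bias can be changed freely while all data on fewer vectors are held fixed.

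**LEMMA 3.1.** *Let $2\le a\le r$, let $\mathcal C$ be a linear space of forms of order $a$ on $V$, and let $v\in V^N$. Let $p_1,\dots,p_\ell$ be polynomials of degree at most $r$ on $V^N$, each depending on fewer than $a$ of the $N$ vectors. Let $K\ge\ell+N^a\dim\mathcal C$.*

*For each $a$-set $I\subseteq[N]$, let $z_I$ be a linear functional on $\mathcal C$ that vanishes on every form of bias at least $2^{-R(K)}$. Then there is $w\in V^N$ such that*
$$p_i(w)=p_i(v)\quad\text{for all }i,\qquad A(w_I)=A(v_I)+z_I(A)\quad\text{for all }I\text{ and all }A\in\mathcal C.$$

*Proof.* Let $\Phi(w)$ list the values $p_i(w)$, together with the values $A(w_I)$ for $A$ in a basis of $\mathcal C$. Let $\pi=\Phi(v)$, and let $\pi'$ be the desired value of $\Phi$. The indicator of $\Phi(w)=\pi$ is a nonzero polynomial of degree at most $rK$. So $\Pr[\Phi=\pi]\ge2^{-rK}$ for uniform $w$.

By Fourier inversion,
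$$\Pr[\Phi=\pi]-\Pr[\Phi=\pi']=\mathbb E_\chi\Big[\big((-1)^{\chi\cdot\pi}-(-1)^{\chi\cdot\pi'}\big)\,\mathbb E_w(-1)^{\chi\cdot\Phi(w)}\Big].$$
Write $\chi\cdot\Phi(w)=\sum_IA_I(w_I)+\sum_i\chi_ip_i(w)$ with $A_I\in\mathcal C$. The term for $\chi$ is zero unless $z_I(A_I)\neq0$ for some $I$. For that $I$, the form $A_I$ has bias below $2^{-R(K)}$.

Fix the vectors outside $I$. Every other term of $\chi\cdot\Phi$ ignores one of the vectors in $I$, so Lemma 2.1 bounds the inner expectation by $2^{-R(K)/2^a}\le2^{-rK-2}$ in absolute value. The two probabilities therefore differ by at most $2^{-rK-1}$, and $\Pr[\Phi=\pi']>0$. ∎

**LEMMA 3.2.** *Let $3\le a\le r$, $\deg f\le a$ and $\rho(P)\le t$. Put $K=(t+2)(r(m+1))^r$. If the top form of $f$ of order $a$ has bias below $2^{-R(K)}$, then $G_m$ is a minor of $f+P$.*

*Proof.* Let $P$ be a function of the quadratics $Q_1,\dots,Q_t$. Apply Lemma 3.1 to $a(m+1)$ zero vectors, arranged in blocks of $a$, with $\mathcal C$ spanned by the top form. Hold fixed the values of $f$ at all sums of fewer than $a$ of the vectors, and the values of each $Q_i$ at all sums of at most two. Make the top form equal to 1 on each block and to 0 on every other $a$-set.

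In the resulting linear minor each $Q_i$ is constant, and $f$ is $G^a_{m+1}$ plus a constant. Set all but three groups to 1, and use the last block to cancel the constant in $f+P$. ∎

## 4 The Structure Theorem

We prove by induction on $r$ that a polynomial of degree at most $r$ with no $G_m$ minor has quadratic rank polynomial in $m$. For $r\le2$ the rank is at most 1.

Fix $r\ge3$, and let $\rho_0(m)$ be an integer-valued polynomial bound for degree $r-1$. Throughout this section, $m\ge2$, the polynomial $h$ on $V$ has degree at most $r$ and **no $G_m$ minor**, and $T$ is its top form of order $r$. A quantity is *small* if it is at most $m^C$ for some $C$ depending only on $r$. We use the small parameters
$$M=16^r\rho_0(m)+1,\qquad M'=2R(29M^3)^\kappa+1,\qquad N=r(3M+r+1)+2M'+r^2.$$

The plan is to show that $T$ is built from a small number of linear and bilinear forms. We then cancel $T$, on a subspace of small codimension, by a polynomial in a few quadratics. Each possible obstruction is excluded by producing the following object.

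A *witness* is a list of at most $4^r$ minors of $h$, all in the same variables and of degree less than $r$, whose sum is $G_M^a$ plus monomials that each miss a group, for some $3\le a\le r$.

**LEMMA 4.1.** *There is no witness.*

*Proof.* No member of the list has a $G_m$ minor, so their sum has quadratic rank at most $4^r\rho_0(m)$. By Lemma 2.3(b), it has quadratic rank at least $M/4^r$, which is larger. ∎

**Systems of Forms.** A *system of order $a$* is a list $\mathcal A=(\mathcal A_1,\dots,\mathcal A_a)$, where $\mathcal A_j$ is a linear space of forms of order $j$ that is closed under permuting arguments. Its *size* is $\sum_j\dim\mathcal A_j$.

The *profile* of a tuple $w$ consists of all values $A(w_I)$ with $|I|\le a$ and $A\in\mathcal A_{|I|}$. By closure under permutations, the profile also gives the values on distinct indices taken in any order. The system *determines* $T$ if $T(w_1,\dots,w_r)$ depends only on the profile of $(w_1,\dots,w_r)$.

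We will repeatedly use one consequence of this definition:

> (Z) If the system determines $T$, and every profile entry involving the index $i$ is zero, then $T(w_1,\dots,w_r)=0$.

Indeed, replacing $w_i$ by zero leaves the profile unchanged.

**Forms of Order at Least Three.** We first show that $T$ does not depend on those forms of highest order that have small bias.

**LEMMA 4.2.** *Let $3\le a<r$, and let $\mathcal A$ be a system of order $a$ and size $t$ that determines $T$. Let $\mathcal L$ be the span of the forms in $\mathcal A_a$ with bias at least $2^{-R(tN^r)}$. Then $(\mathcal A_1,\dots,\mathcal A_{a-1},\mathcal L)$ also determines $T$.*

*Proof.* Call a functional on $\mathcal A_a$ *free* if it vanishes on $\mathcal L$. By Lemma 3.1, if we take the profile of at most $N$ vectors and add a free functional at each $a$-set, the result is again the profile of some tuple.

Suppose the conclusion fails. Then there are two $r$-tuples with different values of $T$ whose profiles differ only by free functionals. Pass from one profile to the other, one $a$-set at a time. Every intermediate profile is realized, and at some step $T$ changes. Since $T$ is symmetric, we may reorder the tuple. We obtain $v_1,\dots,v_r$ and a free functional $z$ such that adding $z$ to their profile at $\{1,\dots,a\}$ changes $T$.

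Append $3M+r$ blocks of $a$ zero vectors to this tuple, and add $z$ at each block. Realize the resulting profile by vectors that we again call $v_1,\dots,v_r$, followed by vectors $u_{ij}$. The $v$'s keep their profile. Every entry involving a $u$ is zero, except that
$$A(u_{i1},\dots,u_{ia})=z(A)\qquad(A\in\mathcal A_a).$$

Consider $T$ on $r$ distinct members of this tuple. If they include part of a block but not all of it, the value is zero by (Z). Otherwise they consist of $q$ whole blocks and a subtuple $v_J$. The profile then depends only on $q$ and $J$, and so does the value of $T$. Call this value $\tau(q,J)$.

Let $J_0=\{a+1,\dots,r\}$. By multilinearity, the profile of
$$(v_1+u_{11},\dots,v_a+u_{1a},v_{a+1},\dots,v_r)$$
is that of $v$ with $z$ added at $\{1,\dots,a\}$. So $T$ takes the value $T(v)+1$ on this tuple. Expanding $T$ multilinearly gives $T(v)+\tau(1,J_0)$. Hence $\tau(1,J_0)=1$.

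Now form the minor
$$f(x,y)=h\Big(\sum_ix_iv_i+\sum_{i,j}y_{ij}u_{ij}\Big).$$
Its part of degree $r$ is
$$\sum_{qa+|J|=r}\tau(q,J)\,e_q(y)\prod_{i\in J}x_i .$$
We construct a witness in each of two cases.

*Case 1: no monomial of degree $r$ involves only $y$.* Each minor $f(x,\cdot)$ then has degree less than $r$. Set all but $M$ blocks to zero, and sum these minors over the $2^{r-a}$ vectors $x$ supported on $J_0$. This extracts the coefficient of $\prod_{i\in J_0}x_i$, which is $G_M^a(y)$ plus terms of degree less than $a$. Each such term misses a group, so we have a witness.

*Case 2: some monomial of degree $r$ involves only $y$.* Then $r=qa$ with $q\ge2$, and $f(0,y)$ is $e_q(y)$ plus terms of lower degree. Use $q-2$ blocks for a vector of variables $b$, use $3M$ blocks for a vector $y'$, and set the others to zero. Summing over $b$ gives
$$\sum_b f(0,b,y')=e_2(y')+p(y'),\qquad \deg p<2a.\tag{4.1}$$

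Let $s=(s_{lj})$ have three blocks and $w=(w_{ij})$ have $M$ blocks. Let $s\ast w$ have the $3M$ blocks indexed by pairs $(l,i)$, with entries $s_{lj}w_{ij}$. Then $c(s\ast w)=c(s)c(w)$. Our list consists of the minors
$$w\longmapsto f(0,b,s\ast w),\qquad b\text{ arbitrary},\quad c(s)\in\{0,2\}.$$
There are at most $2^{r+a}\le4^r$ of them.

Each has degree less than $r$. To see this it suffices to examine $e_q(b,s\ast w)$, which is constant when $c(s)=0$. When $c(s)=2$ it equals
$$\binom{c(b)+2c(w)}q\equiv\sum_{j\le q/2}\binom{c(b)}{q-2j}e_j(w)\pmod 2,$$
which has degree at most $r/2$.

It remains to sum (4.1) over the permitted $s$. For fixed $w$, the polynomial $(1+e_1(s))\,p(s\ast w)$ has degree less than $3a$ in the $3a$ variables $s$. It therefore sums to zero over all $s$, so $p$ contributes nothing.

The term $e_2(s\ast w)$ is zero when $c(s)=0$. For each of the $3(2^a-1)$ vectors with $c(s)=2$, it equals $\binom{2c(w)}2\equiv c(w)$. Since $3(2^a-1)$ is odd, the list sums to exactly $G_M^a(w)$, and it is a witness.

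Both cases contradict Lemma 4.1. ∎

**LEMMA 4.3.** *$T$ is determined by a system of order 2 and small size.*

*Proof.* By Lemma 3.2 with $P=0$, the bias of $T$ is at least $2^{-R}$ for some small $R$. Decompose $T$ by Lemma 2.2. The factors and their permutations span a small system of order $r-1$ that determines $T$.

Given a small determining system of order $a$, with $3\le a<r$, apply Lemma 4.2. Choose a basis of $\mathcal L$ from among the biased forms that span it, and decompose each basis element by Lemma 2.2. Add the factors and their permutations to the lower orders, and discard order $a$.

The new system has order $a-1$ and determines $T$. Its size is polynomial in $N$ and the old size. There are fewer than $r$ rounds, so the final size is small. ∎

**Bilinear Forms.** Next we match $T$ with the top form of a polynomial in a few quadratics.

**LEMMA 4.4.** *There are a subspace $V'\subseteq V$ of small codimension and a polynomial $P$ on $V'$, of degree at most $r$ and small quadratic rank, whose top form of order $r$ is the restriction of $T$ to $V'$.*

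*Proof.* Let $(\mathcal A_1,\mathcal A_2)$ be the system of Lemma 4.3. Let $t$ be its size and let $R=R(tN^2)$.

*Step 1: choosing $V'$.* Start with the common kernel of $\mathcal A_1$, and repeat the following operations while either applies.

- If some $B\in\mathcal A_2$ has rank between 1 and $R$ on the current subspace, pass to its left kernel there.
- If some $B\in\mathcal A_2$ is symmetric but not alternating on the current subspace, pass to the kernel of the linear map $w\mapsto B(w,w)$.

The first operation enlarges the space of forms in $\mathcal A_2$ that vanish on the current subspace. The second enlarges the space of forms that are alternating on it. Each therefore occurs at most $t$ times, and the final subspace $V'$ has codimension at most $t(R+2)$.

Let $\mathcal B$ be the restriction of $\mathcal A_2$ to $V'$. It determines $T$ on $V'$. Its nonzero members have bias below $2^{-R}$, and its symmetric members are alternating.

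*Step 2: a formula for $T$.* The *type* of a pair $(u,\tilde u)$ is the functional $B\mapsto B(u,\tilde u)$ on $\mathcal B$. Two pairs are *orthogonal* if every $B\in\mathcal B$ vanishes whenever it takes one argument from each. By Lemma 3.1, we can find up to $N/2$ mutually orthogonal pairs in $V'$ with any prescribed types.

Take any $w_1,\dots,w_r\in V'$. For each $i<j$, choose a pair $(u_{ij},u_{ji})$ of the same type as $(w_i,w_j)$, with all these pairs orthogonal. The vectors $w_i'=\sum_{j\ne i}u_{ij}$ have the same profile as the $w_i$, so $T(w)=T(w')$.

Expand $T(w')$ multilinearly. By (Z), only terms made of whole pairs survive, and these correspond to the perfect matchings of $[r]$. If $r$ is odd, then $T$ vanishes on $V'$ and we take $P=0$. So assume $r=2q$, where $q\ge2$.

Let $\beta(z_1,\dots,z_q)$ be the value of $T$ on $q$ orthogonal pairs of types $z_1,\dots,z_q$. This is symmetric in its arguments. It is also multilinear: the sum of two orthogonal pairs has the sum of their types, and the cross terms in $T$ vanish by (Z). We may therefore regard $\beta$ as a tensor in $\mathcal B^{\otimes q}$.

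Exchanging the two vectors of a pair does not change $T$, so $\beta$ is fixed by transposition in each factor. Hence it lies in the $q$-th tensor power of the space of symmetric forms in $\mathcal B$. Let $B_1,B_2,\dots$ be a basis of that space. We have shown that on $V'$,
$$T(w)=\sum_{\{I_1,\dots,I_q\}}\ \sum_{i_1,\dots,i_q}\beta_{i_1\dots i_q}\,B_{i_1}(w_{I_1})\cdots B_{i_q}(w_{I_q}).\tag{4.2}$$
The outer sum is over perfect matchings of $[r]$, and the coefficients are symmetric in their indices.

*Step 3: coefficients with a repeated index vanish.* Suppose that $\beta_{k\,k\,i_3\dots i_q}=1$. Choose functionals $z_i$ on $\mathcal B$ with $z_i(B_j)=\delta_{ij}$. Take $q-2$ *reference* pairs of types $z_{i_3},\dots,z_{i_q}$ and $M'$ *main* pairs of type $z_k$, all orthogonal.

Let $f(b,y,\tilde y)$ be the corresponding linear minor of $h$. Here $b\in\mathbb F_2^{r-4}$ gives the coefficients of the reference vectors, and $y,\tilde y\in\mathbb F_2^{M'}$ give those of the main pairs. By (Z) and the choice of types,
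$$g(y,\tilde y):=\sum_bf(b,y,\tilde y)=e_2(y,\tilde y)+p(y,\tilde y),\qquad\deg p\le3,$$
where the blocks of $e_2$ are the pairs $(y_j,\tilde y_j)$.

Let $T_p$ be the top form of $p$ of order 3. Define a trilinear form on $\mathbb F_2^{M'}$ by
$$\Theta(x,x',x'')=\sum_jx_jx_j'x_j''+T_p\big((x,0),(x',0),(0,x'')\big).$$
Since $T_p$ vanishes on equal arguments, $\Theta(x,x,x'')=\langle x,x''\rangle$.

Suppose $\Theta$ is a sum of $\ell$ products as in Lemma 2.2. Each product has a linear factor. The common kernel of these factors is self-orthogonal for $\langle\cdot,\cdot\rangle$, so $\ell\ge M'/2$. By Lemma 2.2 and the choice of $M'$, the bias of $\Theta$ is below $2^{-R(29M^3)}$.

Apply Lemma 3.1 to $3M$ zero vectors, with $\mathcal C$ spanned by $\Theta$. We obtain vectors $s_i,s_i',s_i''\in\mathbb F_2^{M'}$, for $i\in[M]$, such that for all $i,j,l$,
$$\langle s_i,s_l''\rangle=\langle s_j',s_l''\rangle=0,\qquad\Theta(s_i,s_j',s_l'')=1\iff i=j=l.$$
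Define the linear map
$$\alpha(\xi,\xi',\xi'')=\Big(\sum_i\xi_is_i+\sum_i\xi_i's_i',\ \sum_i\xi_i''s_i''\Big).$$
We claim that the $2^{r-4}$ minors $f(b,\alpha(\cdot))$ form a witness.

Each $B_j$ is alternating. In the coordinates of the main pairs it is therefore $\delta_{jk}(\langle y,\tilde y'\rangle+\langle y',\tilde y\rangle)$, which vanishes on the image of $\alpha$. By (4.2), each minor in the list has degree less than $r$.

Their sum is $g\circ\alpha$. Its top form of order 4 is $T$ evaluated on the reference vectors and four vectors from the image of $\alpha$. Every $B_j$ vanishes between any one of those four vectors and any other argument. So (4.2) shows that $\deg(g\circ\alpha)\le3$.

Finally we compute the coefficient of $\xi_i\xi_j'\xi_l''$ in $g\circ\alpha$. Identify vectors with their supports, and write
$$|s_i\cap s_l''|=2d,\qquad|s_j'\cap s_l''|=2d',\qquad|s_i\cap s_j'\cap s_l''|=d''.$$
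The contribution of $e_2$ is
$$\binom{2d}2+\binom{2d'}2+\binom{2(d+d'-d'')}2\equiv d''\pmod2.$$
Adding the contribution of $p$ gives exactly $\Theta(s_i,s_j',s_l'')$. Thus $g\circ\alpha$ is $G_M$ plus monomials that miss a group. This proves the claim and contradicts Lemma 4.1.

*Step 4: constructing $P$.* Since $B_i$ is alternating, it is the top form of a quadratic $Q_i$. Put
$$P=\sum_{i_1<\dots<i_q}\beta_{i_1\dots i_q}Q_{i_1}\cdots Q_{i_q}.$$
By the product rule, the top form of $Q_{i_1}\cdots Q_{i_q}$ is the sum of $\prod_jB_{i_j}(w_{I_j})$ over all ordered partitions $(I_1,\dots,I_q)$ of $[r]$ into pairs. By Step 3, the top form of $P$ is therefore (4.2). Also $\rho(P)\le t$. ∎

We can now complete the induction.

**THEOREM 4.1.** *For every $r$ there is a constant $C$ such that the following holds for all $n$ and all $m\ge2$. Every polynomial $h$ of degree at most $r$ on $\mathbb F_2^n$ either has $\rho(h)\le m^C$ or has $G_m$ as a minor. Conversely, if $G_m$ is a minor of $h$, then $\rho(h)\ge m/64$.*

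*Proof.* The converse follows from Lemma 2.3(b).

Suppose $h$ has no $G_m$ minor, and take $V'$ and $P$ from Lemma 4.4. Let $t=\rho(P)$ and let $m'=R(K)$, with $K$ as in Lemma 3.2. Both are small. For $x\in V$, define $h_x(w)=h(x+w)$ on $V'$. Then $h_x+P$ has degree less than $r$.

We claim that $h_x+P$ has no $G_{m'}$ minor. Otherwise $h$ would have a minor $G_{m'}+P\circ\alpha$. The top form of $G_{m'}$ is a sum of $m'$ determinants of size $3\times3$ in disjoint variables. Each has bias $1-2\cdot168/512=11/32$, so the sum has bias below $2^{-m'}$. Lemma 3.2 would then give a $G_m$ minor of $h$.

By the inductive hypothesis, $\rho(h_x)\le\rho_0(m')+t$ for every $x$. Write $V=\mathbb F_2^k\oplus V'$, where $k$ is small. Since $h$ has degree at most $r$,
$$h(x,w)=\sum_{I\subseteq[k],\,|I|\le r}\ \Big(\prod_{i\in I}x_i\Big)\sum_{J\subseteq I}h(\mathbf 1_J,w).$$
Therefore $\rho(h)\le k+(k+1)^r(\rho_0(m')+t)$, which is small. ∎

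## 5 Applications

**The Cost of Range-Summing a Polynomial.** Theorem 4.1 shows that a single parameter controls the cost in both directions.

**THEOREM 5.1.** *Fix $r$ and $0<\epsilon<1$. There is $\gamma>0$ such that the following holds for every $h$ of degree at most $r$ on $\mathbb F_2^n$.*

*(a) A circuit of size $2^{\rho(h)}n^{O(1)}$ computes $S_h(X)$ for all affine subspaces $X$.*

*(b) Suppose a circuit of size $Z$ estimates $S_h(X)$ to within $|X|^{1-\epsilon}$ for all affine subspaces $X$. Then a circuit of size $Z+n^{O(1)}$ counts the satisfying assignments of any given NAND circuit with at most $\gamma\rho(h)^\gamma$ nodes.*

*Proof.* For (a), hard-wire the expansion (2.1) and evaluate one Gauss sum for each term.

For (b), let $m$ be largest such that $G_m$ is a minor of $h$, and hard-wire the corresponding affine map. By Theorem 4.1, $\rho(h)\le(m+2)^C$.

Given a NAND circuit with $s$ nodes, use one variable for each node. Write an equation $x_g+x_ix_j+1=0$ for each gate, and one more equation to force the output to be 1. Call the left sides $q_1,q_2,\dots$, and introduce a variable $y_l$ for each. Add unused variables to reach $D=\lceil3(s+1)/\epsilon\rceil$ variables in all.

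If the circuit has $\sigma$ satisfying assignments, the cubic $f=\sum_ly_lq_l(x)$ satisfies
$$S_f(\mathbb F_2^D)=2^{D-s}\sigma.$$
It has at most $3(s+1)$ monomials. If $m\ge3(s+1)+D$, then $f$ is a minor of $G_m$ under an injective map. To build the map, use one block for each monomial, padded with ones, and one block $(v,0,0)$ for each variable $v$. Set the remaining blocks to zero.

Composing the two maps gives an affine subspace $X$, computable in polynomial time, with $|X|=2^D$ and $S_h(X)=2^{D-s}\sigma$. The permitted error is less than $2^{D-s-1}$, so rounding recovers $\sigma$. For sufficiently small $\gamma$, the condition on $m$ holds whenever $1\le s\le\gamma\rho(h)^\gamma$. ∎

**COROLLARY 5.1.** *Assume that counting satisfying assignments requires circuits of size $2^{s^{\Omega(1)}}$ for all large instance sizes $s$. Let $h_n$ be polynomials of bounded degree in $n$ variables. Their affine range-sums have circuits of quasipolynomial size if and only if $\rho(h_n)\le(\log n)^{O(1)}$.*

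*Proof.* The two directions are parts (a) and (b) of Theorem 5.1. ∎

**The Limit of Seven.** Independence on eight points forces large quadratic rank.

**THEOREM 5.2.** *Fix $c,\delta>0$ and $0<\epsilon<1$. For each $n$, let $\mathcal H_n$ be a distribution on polynomials in $n$ variables with at most $n^c$ monomials, whose 8-wise bias is at most $2^{-n^\delta}$. Then, with probability $1-o(1)$, a polynomial drawn from $\mathcal H_n$ has a $G_m$ minor with $m=n^{\Omega(1)}$.*

*Suppose also that, for all large $n$, a constant fraction of $\mathcal H_n$ has circuits of size $n^{O(1)}$ that estimate every affine range-sum $S_h(X)$ to within $|X|^{1-\epsilon}$. Then $\#\mathrm P\subseteq\mathrm{FP/poly}$. In particular, this conclusion holds if $\mathcal H_n$ is range-summable over affine spaces.*

*Proof.* First consider any family on $\mathbb F_2^d$ with 8-wise bias at most $\eta$. Three random vectors $u,v,w$ are linearly dependent with probability at most $7\cdot2^{-d}$. When they are independent, $D_uD_vD_wh(x)$ is a sum of values at eight distinct points. Averaging Lemma 2.3(a) over $h$ and applying Markov's inequality gives
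$$\Pr[\rho(h)\le t]\le2^{4t}\big(\eta+7\cdot2^{-d}\big).\tag{5.1}$$

We may assume $\delta\le1/2$. Choose a random set of $d=\lfloor\sqrt n\rfloor$ coordinates, independently of $h$, and set the other coordinates to zero. A monomial of degree $j$ survives with probability at most $n^{-j/2}$. So with probability at least $1-1/n$, the restriction has degree at most $r=\lceil2c+2\rceil$.

For each choice of coordinates, the restricted family inherits the bound on the bias. By (5.1), the restriction has quadratic rank above $n^\delta/8$ with probability $1-o(1)$. Theorem 4.1 now gives the first assertion.

Under the additional hypothesis, for every large $n$ some $h$ has both a small circuit and such a restriction. Theorem 5.1(b), applied to the restriction, gives circuits of size $n^{O(1)}$ that count satisfying assignments on instances of size $n^{\Omega(1)}$. ∎

The inclusion $\#\mathrm P\subseteq\mathrm{FP/poly}$ would collapse the polynomial hierarchy [10]. Barring this, 7 is exactly the largest $k$ for which a $k$-universal family of polynomials with $n^{O(1)}$ monomials is range-summable over affine spaces. The theorem covers all subcodes of Reed-Muller codes of fixed order, including dual BCH codes and any higher-order analogue of the Hankel code of [4]. Since the circuit may depend on $h$, preprocessing the seed does not help.

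*Remark.* In the language of quantum computation, $(-1)^h$ is the amplitude function of a hypergraph state. For bounded edge size, Theorem 4.1 says that such a state either is a combination of $2^{m^{O(1)}}$ stabilizer states, or yields $m$ CCZ magic states under NOT and CNOT gates and postselected measurements in the standard basis.

## 6 Conclusion

For polynomials of bounded degree over $\mathbb F_2$, quadratic rank is polynomially related to the size of the largest $G_m$ minor. Low rank gives a range-sum algorithm through Gauss sums, and a large minor makes affine range-sums hard. Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, the second-order Reed-Muller code therefore has the greatest independence of any bounded-degree family that is range-summable over affine spaces.

**Future Work.** Bitwise range-summability needs a different obstruction, because $G_m$ itself is easy to sum over subcubes. We do not know whether an 8-universal bitwise range-summable family exists.

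We also leave open the affine question for families that are not sparse polynomials. The Appendix shows that searching for $G_m$ minors cannot settle it for all functions. Finally, a polynomial-time algorithm for finding the minor in Theorem 4.1 would make our reductions uniform.

## Appendix

The exponent in Theorem 4.1 must be at least $r-1$, and the bound on the degree cannot be dropped.

**PROPOSITION A.1.** *Fix $r\ge3$. With probability $1-o(1)$, a uniformly random polynomial of degree at most $r$ in $n$ variables has quadratic rank above $n/5$, and its largest $G_m$ minor has $m=O_r(n^{1/(r-1)})$. A uniformly random function satisfies the same rank bound and has $m=O(\log n)$, again with probability $1-o(1)$.*

*Proof.* Both distributions are 8-universal, so (5.1) gives the rank bound.

There are at most $2^{n(3m+1)}$ injective affine maps $\alpha:\mathbb F_2^{3m}\to\mathbb F_2^n$. For a random polynomial, $h\circ\alpha$ is uniform among polynomials of degree at most $r$, so it equals $G_m$ with probability at most $2^{-\binom{3m}r}$. For a random function this probability is $2^{-2^{3m}}$. A union bound over $\alpha$ gives both claims. ∎
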